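# HISTOSPLINE DENSITY ESTIMATES IN SEVERAL VARIABLES: BINS OF ARBITRARY RELATIVE SIZE

Claude

*Autonomous unpublished manuscript*

Observations from a density $f$ on the $d$-dimensional torus are counted in bins. The estimate $\hat f_n$ is the function of least Sobolev seminorm of order $s$ which has the observed bin means. Each bin is assumed to contain a ball of radius $\kappa$ times its diameter. Nothing is assumed about the relative sizes of the bins. For $s=d/2$ we show that the weights of $\hat f_n(x)$ have a bounded sum of squares, and that

$$E(\hat f_n(x)-f(x))^2\le C\Big(\|\nabla^m f\|_p^2\,h^{2\beta}+\frac{\sup f}{na}\Big),\qquad \beta=m-d/p .$$

Here $h$ is the largest bin diameter, $a$ is the smallest bin volume, and $C=C(d,\kappa,m,p)$. This is proved for $1<p\le2$, $0<\beta\le d/2$, and in the plane for $m=1,2$ and all $p$ with $\beta>0$. For every other order $s$ the inequality is false when $\kappa$ is small. In particular, minimizing the Dirichlet integral succeeds in the plane, but gives unbounded bias for $d\ge3$, even with convex bins. In the plane the sum of the absolute weights is unbounded, even for rectangles of bounded aspect ratio.

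*Key words and phrases.* Histospline, pycnophylactic interpolation, aggregated data, mesh ratio, logarithmic kernel.

## 1. Introduction

This paper concerns the pointwise behavior of histospline density estimates when the bins are irregular and very unequal in size, as the districts of a map are.

We work on $\mathbb T=\mathbb R^d/\mathbb Z^d$. Let $D^t$ multiply the $k$th Fourier coefficient by $|2\pi k|^t$. Put $|u|_t=\|D^tu\|_2$, and let $H^t$ be the corresponding Sobolev space. Let $\{A_i\}$ be a finite Borel partition of $\mathbb T$, and write

$$h_i=\operatorname{diam}A_i,\qquad h=\max h_i,\qquad a=\min|A_i|,\qquad \bar u_i=|A_i|^{-1}\int_{A_i}u .$$

The partition is *$\kappa$-regular* if each $A_i$ contains a ball of radius $\kappa h_i$. A bin may be disconnected, may have a rough boundary, and may surround any number of far smaller bins.

Suppose that $n_i$ of $n$ independent observations from $f$ fall in $A_i$. The histospline estimate $\hat f_n$ of order $s>0$ is the function $g\in H^s$ which minimizes $|g|_s$ subject to

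$$\bar g_i=y_i\quad\text{for all } i,\tag{1.1}$$

where $y_i=n_i/(n|A_i|)$. It is linear in the data:

$$\hat f_n(x)=\sum_i\ell_i(x)\,y_i .\tag{1.2}$$

For $d=s=1$ this is the periodic form of the estimate of Boneva, Kendall and Stefanov [2]. For equal bins on an interval, Wahba [19] bounded the mean square error of a boundary-corrected version by a power of $h$ plus a multiple of $1/(nh)$, and so obtained optimal rates. For $d=2$, $s=1$ it is Tobler's pycnophylactic interpolation [18], without the nonnegativity constraint. Existence and characterization of multivariate histosplines were studied by Dyn and Wahba [5].

Wahba proved her lemmas for unequal knots as well. A central question about interpolating splines has been which bounds hold with no restriction on the mesh. In one variable this is so for the derivative of the cubic spline [16], and for the middle derivative in every odd degree [15]. In several variables the known pointwise theory restricts the mesh, except for tensor products. Exponential decay of energy minimizers with prescribed local means is known for bins of comparable size [11], [14]. Lebesgue constants of kernel interpolation have been bounded for quasi-uniform points [7], and in a weighted sense for varying spacing [6]. The recent theory of histopolation on scattered domains [3] gives uniform bounds for the error in mean values. We know of no earlier pointwise bound for (1.2) that is free of the size ratio of the bins.

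We show that in each dimension exactly one order admits a bound of Wahba's type for all $\kappa$-regular partitions and all $\kappa$. It is $s=d/2$, for which the estimate is a logarithmic potential. Our main theorem states that then

$$\sum_i\ell_i(x)^2\le C,\qquad E(\hat f_n(x)-f(x))^2\le C\Big(M^2h^{2\beta}+\frac{\Lambda}{na}\Big),\tag{1.3}$$

whenever $f\le\Lambda$, $\|\nabla^mf\|_p\le M$, $\beta=m-d/p$, and either

$$1<p\le2,\quad 0<\beta\le d/2,\qquad\text{or}\qquad d=2,\quad m\in\{1,2\},\quad 2<p\le\infty .\tag{1.4}$$

For such $f$ the estimate is therefore consistent at every point if $h\to0$ and $na\to\infty$, however large $h^d/a$ becomes.

Section 4 gives the converse, for small $\kappa$. If $s<d/2$, the bias is unbounded for a smooth density. If $s>d/2$, the variance is not $O(1/(na))$. For general $s$ our examples use nonconvex bins, so they do not conflict with [16]. For the Dirichlet integral in dimension $d\ge3$ the bins are convex polytopes. We also show that $\sum|\ell_i(x)|$ is unbounded in the plane. Hence the variance cannot be handled through absolute sums of weights, as it is in [19]. Oswald [13] found a failure of this kind for a different operator, the least squares projection onto linear finite elements.

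Our proof multiplies the Euler equation by the solution times a Green function, as Maz'ya [12] did in the study of boundary regularity. Lemma 1 is a three-term commutator estimate of the type introduced by Da Lio and Rivière [4]. Lemma 3 adapts two classical devices, the weak maximum principle [9] and smooth truncation of potentials [1].

The constants are not explicit, and $p>2$ is treated only in the plane. By reflection, the planar results apply to a square with free boundary, provided that the even extension of $f$ has the required smoothness. Other domains are not considered.

## 2. Formulas for the estimate, and plan of the proof

Let $\nu_i$ be the uniform probability measure on $A_i$. Let $K$ have Fourier coefficients $|2\pi k|^{-2s}$ for $k\ne0$, and mean zero. The minimizer in (1.1) is orthogonal, in the seminorm $|\cdot|_s$, to all functions with zero bin means. Thus $D^{2s}g$ is constant on each bin, and

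$$g=q+\sum_iq_i\,K*\nu_i,\qquad\sum_iq_i=0 .\tag{2.1}$$

Equations (1.1) and (2.1) form a nonsingular linear system for $q$ and the $q_i$.

The kernel $K$ is smooth away from $0$. Near $0$ it differs by a smooth function from

$$N(x)=\begin{cases}c|x|^{2s-d},&s<d/2,\\ c\log(1/|x|),&s=d/2,\\ -c|x|^{2s-d},&d/2<s<d/2+1,\end{cases}\tag{2.2}$$

with $c>0$. This follows from Poisson summation; see [17], Chapter VII.

Let $Sf=\sum\bar f_i\ell_i$. Then $E\hat f_n=Sf$ and $|Sf|_s\le|f|_s$. By the multinomial distribution of the counts,

$$n\operatorname{Var}\hat f_n(x)=\sum_i\frac{\ell_i(x)^2\bar f_i}{|A_i|}-(Sf(x))^2 .\tag{2.3}$$

Both parts of (1.3) rest on one inequality. Functions in $H^{d/2}$ need not be bounded, but histosplines of order $d/2$ will be shown to satisfy

$$\|g\|_\infty\le C\big(\max_i|\bar g_i|+|g|_{d/2}\big).\tag{2.4}$$

The seminorm is dilation invariant, and this gives $|g|_{d/2}^2\le C\sum\bar g_i^2$. The bound on the weights follows by duality. The bias is handled by a version of (2.4) with a source term.

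## 3. Proof of the main theorem

In this section $s=d/2$, $|u|_*=|u|_{d/2}$, and the partition is $\kappa$-regular. Constants depend only on $d$ and $\kappa$, and on the smoothness parameters where these occur.

We use two standard facts. The first is the product estimate [8]

$$|uv|_*\le C(\|u\|_\infty|v|_*+\|v\|_\infty|u|_*).\tag{3.1}$$

The second is the embedding of $H^{d/2}$ in BMO. Since $|A_i|\ge h_i^d/C$, it gives

$$\int u^2\,d\nu_i\le\bar u_i^2+C|u|_*^2 .\tag{3.2}$$

### 3.1. An inequality in the maximum norm

Lemmas whose proofs are not given here are proved in the Appendix.

**LEMMA 1.** *For $u\in H^d$, uniformly in $z\in\mathbb T$,*

$$u(z)^2-\int u^2=2\int K(y-z)\,[\,uD^du-(D^su)^2\,](y)\,dy+O(|u|_*^2).$$

**LEMMA 2.** *If $v=\int_0^\infty v_t\,dt/t$, then*

$$|v|_*^2\le C\int_0^\infty\big(t^{-d}\|v_t\|_2^2+t^d|v_t|_d^2\big)\frac{dt}t .$$

*Proof.* At the frequency $\xi\neq0$, apply the Cauchy–Schwarz inequality with weight $t^{-d}+t^d|\xi|^{2d}$. The integral of $|\xi|^d/(t^{-d}+t^d|\xi|^{2d})$ against $dt/t$ is finite and independent of $\xi$. ∎

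Choose smooth functions $b_i$, supported in the balls inside the $A_i$, with $\int b_i\,d\nu_i=1$ and $|\nabla^kb_i|\le Ch_i^{-k}$ for $k\le d$. In Lemma 2 let $v_t$ be the sum of $y_ib_i$ over those $i$ with $h_i/e<t\le h_i$. The supports are disjoint, so

$$\Big|\sum y_ib_i\Big|_*^2\le C\sum y_i^2 .\tag{3.3}$$

Call $A_i$ *near* $x$ if $\operatorname{dist}(x,A_i)\le h_i$. Let $\rho$ be the least diameter of a bin near $x$.

**LEMMA 3.** *For each $x$ there are a convex combination $\nu$ of the $\nu_i$ and a constant $\gamma$ such that $G=K*(\delta_x-\nu)+\gamma$ satisfies $G\ge-C$. Moreover $G=\Gamma+J$, where*

$$\|\Gamma\|_\infty+|\Gamma|_*\le C,\qquad 0\le J(y)\le C\log^+\frac{\rho}{|y-x|},$$

*and $J$ vanishes on every bin which is not near $x$.*

**THEOREM 1.** *Let $u\in H^d$. Suppose that $D^du=\mu+v$ on $B=B(x,2h)$, where $\mu$ is constant on each bin. Then*

$$u(x)^2\le C\Big\{\max_i\bar u_i^2+|u|_*^2+\|u\|_\infty\big(|u|_*+h^s\|v\|_{L_2(B)}\big)\Big\}.\tag{3.4}$$

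*If $D^du=\mu+v$ on all of $\mathbb T$, then*

$$\|u\|_\infty\le C\big(\max_i|\bar u_i|+|u|_*+h^s\|v\|_2\big).\tag{3.5}$$

*Proof.* Integrate Lemma 1 against $\delta_x-\nu$. Since $\int uD^du=\int(D^su)^2$, the constant $\gamma$ may be added to the kernel. Thus

$$u(x)^2=\int u^2d\nu+2\int GuD^du-2\int G(D^su)^2+O(|u|_*^2).$$

The first term is bounded by (3.2). The third is at most $C|u|_*^2$, because $G\ge-C$. For the second, (3.1) gives

$$\Big|\int\Gamma uD^du\Big|\le|\Gamma u|_*|u|_*\le C(|u|_*+\|u\|_\infty)|u|_* .$$

It remains to treat $J$. A bin $A_i$ near $x$ lies in the closure of $B$, and the value $\mu_i$ of $\mu$ on it satisfies

$$|\mu_i||A_i|=\Big|\int b_i(D^du-v)\Big|\le C\big(|u|_*+h^s\|v\|_{L_2(B)}\big).$$

For such a bin $|A_i|\ge\rho^d/C$. Also $\|J\|_1\le C\rho^d$ and $\|J\|_2\le C\rho^s\le Ch^s$. Hence $|\int Ju(\mu+v)|$ is bounded by the last term of (3.4).

To obtain (3.5), take $x$ to be a maximum point of $|u|$. ∎

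With $v=0$, (3.5) is (2.4).

### 3.2. The bias

**LEMMA 4.** *If all $\bar u_i$ vanish, then $\|u\|_2\le Ch^s|u|_*$.*

**PROPOSITION 1.** *If $0<\beta\le d/2$, then $\|f-Sf\|_\infty\le Ch^\beta|f|_{s+\beta}$.*

*Proof.* Assume $|f|_{s+\beta}=1$. Write $f=f_0+f_1$, where $f_0$ contains the frequencies $|k|\le1/h$. Then

$$\|f_1\|_\infty+|f_1|_*\le Ch^\beta,\qquad\|D^df_0\|_2\le Ch^{\beta-s}.$$

By (2.4), $\|Sf_1\|_\infty\le Ch^\beta$. For $u=f_0-Sf_0$, orthogonality and Lemma 4 give

$$|u|_*^2=\int uD^df_0\le Ch^\beta|u|_* .$$

Now apply (3.5) to $u$, with $v=D^df_0$. ∎

For $1<p\le2$ and $\beta=m-d/p$, Sobolev's inequality gives $|f|_{s+\beta}\le C\|\n abla^mf\|_p$. This covers the first case of (1.4).

The second case needs local estimates. Put $[v]=\sup_x\|v\|_{L_2(B(x,h))}$.

**LEMMA 5.** *Let $d=2$.*

*(a) If $-\Delta u=\mu+v$, with $\mu$ constant on each bin, then*

$$\|u\|_\infty\le C\big(\max|\bar u_i|+[\nabla u]+h[v]\big).$$

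*(b) The error $u=f-Sf$ satisfies $[\nabla u]\le C[\nabla f]$ and $[\nabla u]\le Ch[\Delta f]$.*

**PROPOSITION 2.** *If $d=2$, $m\in\{1,2\}$ and $2<p\le\infty$, then $\|f-Sf\|_\infty\le Ch^{m-2/p}\|\nabla^mf\|_p$.*

*Proof.* We have $[v]\le Ch^{1-2/p}\|v\|_p$. For $m=2$ the result follows from Lemma 5 with $v=-\Delta f$.

For $m=1$, assume $\|\nabla f\|_p=1$. Let $f_0$ be a mollification of $f$ at scale $h$, and put $f_1=f-f_0$. Then $\|\nabla^2f_0\|_p\le C/h$, so the case $m=2$ handles $f_0$. By Morrey's inequality, $\|f_1\|_\infty+[\nabla f_1]\le Ch^{1-2/p}$. Part (b) gives the same bound for $[\nabla Sf_1]$. Part (a), with $v=0$, then gives it for $\|Sf_1\|_\infty$. ∎

### 3.3. The variance

**PROPOSITION 3.** *For all $x$, $\sum\ell_i(x)^2\le C$.*

*Proof.* Let $g=\sum y_i\ell_i$, with arbitrary real $y_i$. The function $\sum y_ib_i$ has the same bin means as $g$. By minimality and (3.3), $|g|_*^2\le C\sum y_i^2$. By (2.4),

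$$\Big|\sum y_i\ell_i(x)\Big|\le C\Big(\sum y_i^2\Big)^{1/2}.$$

Take $y_i=\ell_i(x)$. ∎

By (2.3) it follows that $\operatorname{Var}\hat f_n(x)\le C\Lambda/(na)$ when $f\le\Lambda$.

### 3.4. The main theorem

Propositions 1, 2 and 3 together give the following.

**THEOREM 2.** *Let $\hat f_n$ be the histospline estimate of order $d/2$ on a $\kappa$-regular partition of $\mathbb T$. Let $m$, $p$ and $\beta=m-d/p$ satisfy (1.4). If $f\le\Lambda$ and $\|\nabla^mf\|_p\le M$, then for all $n$*

$$\sup_xE(\hat f_n(x)-f(x))^2\le C(d,\kappa,m,p)\Big(M^2h^{2\beta}+\frac\Lambda{na}\Big).$$

If $a\asymp h^d$ and $h\asymp n^{-1/(2\beta+d)}$, the right side has order $n^{-2\beta/(2\beta+d)}$. This is the $d$-dimensional form of the rate in [19].

## 4. Other orders, and absolute sums of weights

### 4.1. No other order will do

**THEOREM 3.** *Let $s>0$, $s\ne d/2$. There is $\kappa=\kappa(d,s)>0$ with the following properties.*

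*(a) Let $s<d/2$ and $f=1+\frac12\cos2\pi x_1$. For every $h_0>0$, $\|f-Sf\|_\infty$ is unbounded over the $\kappa$-regular partitions with $h\le h_0$.*

*(b) If $s=1$ and $d\ge3$, the bins in (a) may be required to be convex polytopes.*

*(c) Let $s>d/2$ and $f\equiv1$. Then $\sup_x na\operatorname{Var}\hat f_n(x)$ is unbounded over the $\kappa$-regular partitions.*

A *pattern* is a finite family of disjoint bounded sets $T_j\subset\mathbb R^d$, each containing a ball. To *insert* it at $0$ with scale $\delta$ is to make the sets $\delta T_j$ into new bins, removing them from the old ones.

A fixed pattern can be inserted any number of times, with rapidly decreasing scales, while $\kappa$ stays fixed. Indeed, every original or newly created bin contains a ball of fixed relative radius at positive distance from $0$. Later insertions can be made so small that they miss this ball.

**LEMMA 6.** *Let $s<d/2$. Each pattern has a number $\lambda$, its gain, with the following property. If $S_\delta$ belongs to the partition obtained by insertion with scale $\delta$, and $f$ is continuous, then*

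$$(f-S_\delta f)(0)\to\lambda\,(f-Sf)(0)\qquad(\delta\to0).$$

Let $O^+$ be the positive orthant, and $O^-$ its reflection in $x_2=0$.

**LEMMA 7.** *For $s<d/2$ there is a pattern with $|\lambda|>2$. For $s=1$, $d\ge3$ it may consist of three convex polytopes. One is cut from $O^+$ by a hyperplane, and two are cut successively from $O^-$ by hyperplanes. The first polytope cut from each orthant coincides with that orthant near $0$.*

For $s>d/2$ the kernel $K$ is continuous. We may then admit the point $0$ as an extra bin, with measure $\delta_0$ and weight $\ell_0$.

**LEMMA 8.** *Let $0<s-d/2\le1/2$. There are a pattern and a number $\lambda$, $|\lambda|>2$, such that after insertion the weight of the point bin at any $x\ne0$ tends to $\lambda\ell_0(x)$ as $\delta\to0$.*

*Proof of Theorem 3.* (a) Begin with a fine cubic grid. Since $D^{2s}f$ is not constant on bins, $f\ne Sf$ at some point. Insert the pattern of Lemma 7 there repeatedly. By Lemma 6, each insertion can be made to multiply the absolute error by at least two.

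(b) Begin with the grid of side $1/k$ having a vertex at $0$. Then $Sf$ depends only on $x_1$. With $\theta=2\pi/k$, the three-term relation for the slopes of a cubic spline gives

$$Sf(0)=1+\frac{3\sin\theta}{2\theta(2+\cos\theta)}<f(0).$$

Insert the convex pattern at $0$ repeatedly. Each insertion only cuts bins by hyperplanes. It leaves two bins which coincide near $0$ with $O^+$ and $O^-$, ready for the next insertion.

(c) By (2.3) it suffices to make the weight of a bin of least volume unbounded.

Suppose $s-d/2\le1/2$. Begin with one ordinary bin and the point bin, so that $\ell_0=K/K(0)$. Fix $x\neq0$ with $K(x)\ne0$, and apply Lemma 8 repeatedly. Finally replace the point by a cube smaller than all other bins. By continuity of $K$, the weights change as little as we wish.

Suppose $s-d/2>1/2$. Take two cubes of side $\delta$ centered at $\pm\delta e_1$, with uniform measures $\nu_\pm$. Let their complement be the third bin. By symmetry, the histospline with means $1,-1,0$ is $g=2K*(\nu_+-\nu_-)/I$, where

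$$I=\int K*(\nu_+-\nu_-)\,d(\nu_+-\nu_-)\le C\sum_{k\ne0}|k|^{-2s}\min(1,\delta^2|k|^2)=o(\delta).$$

The Fourier coefficient of $g$ at $e_1$ has order $\delta/I$, which tends to infinity. So the weight of one of the two cubes is unbounded. ∎

### 4.2. The Lebesgue constant in the plane

**THEOREM 4.** *Let $d=2$, $s=1$, and fix $x$. There is an absolute constant $L$ such that, for every $h_0>0$, $\sum|\ell_i(x)|$ is unbounded over the partitions into rectangles with $h\le h_0$ and aspect ratios at most $L$. Consequently there are a continuous density $f$ and a sequence of such partitions, with $h\to0$, along which $Sf(x)$ is unbounded.*

The weights can be read from a Green function. Suppose $-\Delta G=\delta_x-\sum q_i\nu_i$ and all bin means of $G$ vanish. Every histospline $g$ satisfies $\int G\Delta g=0$, that is, $g(x)=\sum q_i\bar g_i$. Hence $q_i=\ell_i(x)$.

We first use bins which fill only a polygon $\Omega$. Initially $\Omega$ is one small square centered at $x$. We enlarge it by attaching rectangular *slots*, each a new bin, to the interiors of its sides. All coordinates relative to $x$ are dyadic.

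There is a unique $\mu$, constant on each bin, such that the Dirichlet Green potential $G$ of $\delta_x-\mu$ in $\Omega$ has zero bin means. Extend $G$ by zero. Then

$$-\Delta G=\delta_x-\mu-\sigma\quad\text{on }\mathbb T,$$

where $\sigma$ is a finite signed measure on $\partial\Omega$. Its density is the inward normal derivative of $G$, which is smooth on each open side. Let $\|\sigma\|$ be its total variation.

**LEMMA 9.** *There are absolute constants $L$ and $\eta>0$ with the following property. Let $I$ be a closed segment in an open side of $\Omega$, on which the density of $\sigma$ is nonzero and varies by a factor less than two. One can attach slots of width $\varepsilon$ and depth $L\varepsilon$ along $I$ so that the new measure $\sigma'$ satisfies*

$$\liminf_{\varepsilon\to0}\|\sigma'\|\ge\|\sigma\|+\eta|\sigma|(I).$$

*The densities converge uniformly on compact parts of the open sides away from $I$.*

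*Proof of Theorem 4.* For the initial square $\sigma\ne0$. Otherwise $G$ would have zero Cauchy data on a side. By unique continuation it would be a quadratic polynomial in the square, in spite of its pole.

At any stage, finitely many disjoint segments as in Lemma 9 carry half of $\|\sigma\|$. Treating them one after another multiplies $\|\sigma\|$ by at least $1+\eta/4$. By repetition, $\|\sigma\|$ can be made arbitrarily large.

Now fill $\mathbb T\setminus\Omega$ with squares of side $2^{-j}$. Let $V_j\subset H^1$ consist of the functions with zero means on all bins. Define $w_j\in V_j$ by

$$\int\nabla w_j\cdot\nabla\phi=\int\phi\,d\sigma\qquad(\phi\in V_j).$$

Then $G+w_j$ is the Green function of the full partition. The spaces $V_j$ decrease to a subspace of $H^1_0(\Omega)$, which $\sigma$ annihilates. So $w_j\to0$ in $H^1$, and $\sum\ell_i(x)\nu_i\to\mu+\sigma$ as distributions. It follows that $\liminf\sum|\ell_i(x)|\ge\|\sigma\|$.

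The last assertion follows from the uniform boundedness principle, after adding a constant to the function it provides and normalizing. ∎

## APPENDIX

Here we prove Lemma 1 and Lemmas 3–9.

**Proof of Lemma 1.** Every term is continuous on $H^d$, so we may take $u$ to be a trigonometric polynomial. On expanding, the remainder is at most

$$\sum_{\xi+\eta\ne0}M(\xi,\eta)|\hat u(\xi)||\hat u(\eta)|,\qquad M(\xi,\eta)=\Big|1-\frac{(|\xi|^s-|\eta|^s)^2}{|\xi+\eta|^d}\Big| .$$

The terms with $\xi=0$ or $\eta=0$ vanish. If $|\eta|\le|\xi|/2$, then $M\le C(|\eta|/|\xi|)^{1/2}$. The symmetric bound holds if $|\xi|\le|\eta|/2$. In the remaining range, $M\le1+C(|\xi|/|\xi+\eta|)^{d-2}$. Therefore

$$\sup_{\xi\neq0}\sum_{\eta\ne0,-\xi}M(\xi,\eta)|\eta|^{-d}\le C .$$

Apply Schur's test to the kernel $M|\xi|^{-s}|\eta|^{-s}$, with test sequence $|\xi|^{-s}$. It bounds the remainder by $C\sum|\xi|^d|\hat u(\xi)|^2$. ∎

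**Proof of Lemma 3.** Let $\nu=\sum\pi_i\nu_i$ minimize $\int K*\nu\,d\nu-2K*\nu(x)$ over all convex combinations. The Kuhn–Tucker conditions give a constant $\gamma$ such that

$$\bar G_i\le0\ \text{ for all }i,\qquad \bar G_i=0\ \text{ if }\pi_i>0 .\tag{A.1}$$

Since $|A_i|\ge h_i^d/C$, for every $y\in A_i$ and every $z$,

$$K*\nu_i(z)=-c\log(|y-z|+h_i)+O(1).\tag{A.2}$$

*The lower bound.* Choose $z_i\in A_i$. Put $d_i(y)=|y-z_i|+h_i$ and $d_{ij}=|z_i-z_j|+h_i+h_j$. By (A.2),

$$G(y)-\bar G_j=c\sum_i\pi_i\log\frac{d_i(y)\,d_j(x)}{d_{ij}\,|y-x|}+O(1).\tag{A.3}$$

We have

$$d_{ij}|y-x|\le4\max\{d_i(y)d_j(x),\ d_j(y)d_i(x)\}.$$

Indeed, if $d_i(x)$ is the least of the four factors on the right, then $d_{ij}\le2d_j(x)$ and $|y-x|\le2d_i(y)$. The other cases are symmetric.

Given $y$, choose $j$ to minimize $d_j(y)/d_j(x)$ among the indices with $\pi_j>0$. Every fraction which contributes to (A.3) is then at least $1/4$. So $G(y)\ge-C$. In particular $\gamma=\int G\ge-C$.

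*The upper bounds.* Let $\varphi$ be smooth and radial, with $0\le\varphi\le1$, equal to $1$ for $|y|\le1/2$ and to $0$ for $|y|\ge1$. Put $\varphi_t(y)=\varphi(y/t)$. By (2.2),

$$K=R+c\int_0^{1/4}\varphi_\tau\,\frac{d\tau}\tau ,$$

with $R$ smooth. Define $K_t$ by replacing the lower limit with $\min(t,1/4)$, and put $G_t=K_t*(\delta_x-\nu)+\gamma$. For $0<t\le\sqrt d$,

$$K_t(y)=-c\log(|y|+t)+O(1),\qquad|\nabla^kG_t|\le Ct^{-k}\quad(1\le k\le d).\tag{A.4}$$

By (A.1), (A.2) and (A.4), $G_{h_i}\le C$ within distance $h_i$ of $A_i$. Also $G(y)\le G_t(y)$ whenever $t\le|y-x|$. Hence $G\le C$ on the bins which are not near $x$.

Next, $G_\rho(x)\le C$, and for $t<1/4$,

$$-t\,\partial_tG_t(x)=c(1-\varphi_t*\nu(x))\in[0,c].\tag{A.5}$$

For any $y$, with $r=|y-x|$, this gives

$$G(y)\le G_r(y)\le G_r(x)+C\le C+c\log^+(\rho/r).$$

Let $C_0$ exceed the constants in these two upper bounds. Take a smooth function $T$ with $0\le T'\le1$, with $T(t)=t$ for $t\le C_0$, and constant for $t\ge C_0+1$. Put $\Gamma=T(G)$ and $J=G-\Gamma$. Every assertion is now proved except $|\Gamma|_*\le C$.

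*The seminorm of $\Gamma$.* Write

$$\Gamma=T(G_{1/4})+\int_0^{1/4}T'(G_t)\,\psi_t\,\frac{dt}t,\qquad\psi_t=c\,\varphi_t*(\delta_x-\nu).$$

The first term has bounded derivatives. Let $F(t)=\int\min(1,|x-z|/t)\,d\nu(z)$. For $k\le d$,

$$t^k|\nabla^k\psi_t(y)|\le\begin{cases}CF(t),&|y-x|\le2t,\\ C\nu(B(y,t)),&|y-x|>2t.\end{cases}$$

By (A.4) the product $T'(G_t)\psi_t$ obeys the same bounds. It vanishes where $G_t>C_0+1$.

Apply Lemma 2. In the square of $\nu(B(y,t))$, write one factor as an integral $d\nu(z)$, bound the other by $\nu(B(z,2t))$, and integrate in $y$. Using (A.4) again, we get

$$|\Gamma|_*^2\le C+C\int_\Theta F(t)^2\frac{dt}t+C\int\!\!\int_{\Theta_z}\nu(B(z,2t))\frac{dt}t\,d\nu(z),\tag{A.6}$$

where, for a suitable constant $C_1$,

$$\Theta=\{t\le\tfrac14:G_t(x)\le C_1\},\qquad\Theta_z=\{t\le\min(\tfrac14,|z-x|):G_t(z)\le C_1\}.$$

If $t\in\Theta$, then by (A.5) and $\gamma\ge-C$,

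$$\int_t^{1/4}F(\tau)\frac{d\tau}\tau\le1+\int_t^{1/4}(1-\varphi_\tau*\nu(x))\frac{d\tau}\tau=1+\frac{G_t(x)-G_{1/4}(x)}c\le C .$$

Since $F\le1$, the first integral in (A.6) is bounded.

If $t\in\Theta_z$, then

$$c\int_0^t\nu(B(z,\tau/2))\frac{d\tau}\tau\le G_t(z)-G(z)\le C .$$

Replacing $\tau/2$ by $2\tau$ adds at most $c\log4$. So the second integral in (A.6) is bounded as well. ∎

**Proof of Lemma 4.** Let $\bar v$ be the histogram of $v$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. The standard inequality

$$|v(y)-v(z)|\le C|y-z|\big(\mathcal M|\nabla v|(y)+\mathcal M|\nabla v|(z)\big)$$

gives $\|v-\bar v\|_2\le Ch\|\nabla v\|_2$.

Take $v$ to be the part of $u$ with frequencies $|k|\le\theta/h$. Since $u$ is orthogonal to $\bar v$,

$$\|v\|_2^2=\int u(v-\bar v)\le C\theta\|u\|_2\|v\|_2 .$$

For a small fixed $\theta$ this gives $\|v\|_2\le\|u\|_2/2$. Hence $\|u\|_2\le2\|u-v\|_2\le Ch^s|u|_*$. ∎

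**Proof of Lemma 5.** The union of the bins which meet $B(x,h)$ contains that ball and lies in $B(x,2h)$. Poincaré's inequality therefore gives

$$\|u\|_{L_2(B(x,h))}\le Ch\big(\max|\bar u_i|+\|\nabla u\|_{L_2(B(x,2h))}\big).\tag{A.7}$$

(a) Let $x$ maximize $|u|$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $B(x,2h)$ and supported in $B(x,3h)$, with $|\nabla\chi|\le C/h$. If $h\ge1/10$, take $\chi\equiv1$.

By (A.7), $|\chi u|_*\le C(\max|\bar u_i|+[\nabla u])$. The bin means of $\chi u$ obey the same bound, because

$$\Big|\int\chi u\,d\nu_i\Big|\le|\bar u_i|+C\frac{h_i}h\int|u|\,d\nu_i\le|\bar u_i|+\frac Ch\|u\|_{L_2(A_i)} .$$

Apply (3.4) to $\chi u$.

(b) Fix $x$ and put $w(y)=\exp(-\varepsilon|y-x|/h)$, where $\varepsilon\le1$. All $\bar u_i$ vanish, so (A.7) gives $\|wu\|_2\le Ch\|w\nabla u\|_2$. The function

$$\phi=w^2u-\sum r_ib_i,\qquad r_i=\int w^2u\,d\nu_i,$$

has zero bin means. As in (a), $|r_i|\le C\varepsilon h^{-1}\|wu\|_{L_2(A_i)}\sup_{A_i}w$. It follows that

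$$\|w^{-1}\nabla\phi-w\nabla u\|_2\le C\varepsilon\|w\nabla u\|_2,\qquad\|w^{-1}\phi\|_2\le Ch\|w\nabla u\|_2 .$$

By orthogonality, $\int\nabla u\cdot\nabla\phi=\int\nabla f\cdot\nabla\phi$. For a small fixed $\varepsilon$ we conclude that $\|w\nabla u\|_2\le C\|w\nabla f\|_2$. After an integration by parts we also obtain $\|w\nabla u\|_2\le Ch\|w\Delta f\|_2$. Finally, $\|wv\|_2\le C[v]$ for every $v$. ∎

**Proof of Lemma 6.** Let $\tau_j$ be the uniform probability measure on $T_j$. The energy $I(\sigma,\tau)=\int N*\sigma\,d\tau$ is positive definite. So there is a unique $\sigma$ in the span of the $\tau_j$ with

$$I(\sigma,\tau)=\tau(\mathbb R^d)\quad\text{for all }\tau\text{ in the span}.\tag{A.8}$$

Put $\lambda=1-N*\sigma(0)$.

In (2.1) for $S_\delta f$, write the coefficient of the new bin $\delta T_j$ as $\delta^{d-2s}p_j$. Its contribution is $p_j\{N*\tau_j(y/\delta)+o(1)\}$, uniformly in $y$. The expression in braces is bounded, and tends to zero for $y\ne0$. The potentials of the old bins converge uniformly.

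Thus the linear system for $(q,q_i,p_j)$ converges. Its limit consists of the old system for $(q,q_i)$, together with

$$\sum_jp_jI(\tau_j,\tau_k)=f(0)-Sf(0)\quad\text{for all }k .$$

This limit is block triangular and nonsingular, so the solutions converge. Hence

$$S_\delta f(0)\to Sf(0)+(f-Sf)(0)\,N*\sigma(0).\qquad∎$$

**Proof of Lemma 7.** Equation (A.8) defines a gain for the span of any independent, compactly supported measures $\psi_1,\dots,\psi_k$ with continuous potentials. The gain is continuous under weak convergence of these measures accompanied by uniform convergence of their potentials.

Suppose the coefficient of $\psi_k$ in $\sigma$ is nonzero. Subtract from $\psi_k$ positive measures $\omega$ whose masses and energies tend to zero, while $N*\omega(0)\to\infty$. The coefficients in (A.8) converge, and so $|\lambda|\to\infty$. The same holds if the $\psi_j$ are at the same time replaced by measures converging to them in the sense just described.

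*General $s$.* Let $Q=[-1,1]^d$ and $\psi_1=1_Q$. Let $\psi_2$ be the restriction of $N*1_Q$ to $Q$, minus its mean there. It is nonzero, because $N*1_Q$ is larger at the center than at a corner. Its mass is zero and $I(\psi_1,\psi_2)>0$, so its coefficient in $\sigma$ is nonzero.

Take $\omega=r^{-s-d/2}(\log1/r)^{-1}1_{B(0,r)}$ and let $r\to0$. We obtain a bounded function $\psi$ on $Q$ such that the span of $1_Q$ and $\psi$ has $|\lambda|>3$. Rescale $\psi$ so that $|\psi|<1/2$. Choose finite unions of cubes $T_1\subset Q$ whose indicators converge weak-star to $1/2+\psi$, and put $T_2=Q\setminus T_1$. Eventually $|\lambda|>2$.

*The convex pattern.* Let $s=1$, $d\ge3$, and put $z=x_3+\dots+x_d$. Up to boundaries, define

$$T_1=O^+\cap\{x_2\le\varepsilon(1-x_1-z)\},\qquad T_2=O^-\cap\{x_1\le r(1+x_2-z)\},$$

$$T_3=(O^-\setminus T_2)\cap\{-x_2\le\varepsilon(1+\eta-x_1-z)\},\qquad\eta=r(\log1/r)^{3/4}.$$

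Let $t_\alpha$ have density $(\alpha-x_1-z)_+$ on the face $x_2=0$ of $O^+$. Let $t'_\alpha$ be its image under the reflection $(x_1,x_2)\mapsto(-x_2,-x_1)$. As $\varepsilon\to0$, the span of the three uniform measures tends to the span of

$$t_1,\qquad r^{-1}1_{T_2},\qquad\eta^{-1}(t_{1+\eta}-t_1)-\omega .$$

Here $\omega$ is the restriction of $\eta^{-1}t_{1+\eta}$ to the strip $x_1<r(1-z)$.

The mass of $\omega$ has order $r/\eta$. Its potential is at most $C(r/\eta)\log(1/r)$, and has that order at $0$. So as $r\to0$ its mass and energy tend to zero, while $N*\omega(0)\to\infty$.

Apart from $\omega$, the three measures tend to $t_1$, $t_1'$ and $\dot t_1$, where the dot denotes $\partial/\partial\alpha$. These limits are independent. In both limiting processes the potentials converge uniformly, since the measures give mass $O(t^{d-1})$ to balls of radius $t$.

Suppose that $\dot t_1$ had coefficient zero in (A.8). Put $m_\alpha=t_\alpha+t'_\alpha$. By symmetry, $\sigma=bm_1$ for some $b$, and

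$$bI(m_1,m_1)=m_1(\mathbb R^d),\qquad bI(m_1,\dot m_1)=\dot m_1(\mathbb R^d).$$

The mass of $m_\alpha$ is proportional to $\alpha^d$, and its energy to $\alpha^{d+2}$. The two equations would give $(d+2)/2=d$, which is false. Hence $|\lambda|>2$ if first $r$, and then $\varepsilon$, is taken small. ∎

**Proof of Lemma 8.** Put $\alpha=2s-d\in(0,1]$. The energy $I$ of the kernel $N=-c|x|^\alpha$ is positive definite on measures of mass zero.

Split $Q=[-1,1]^d$ into two sets $T_1,T_2$, each symmetric about $0$, with uniform probability measures $\tau_j$. There is a unique function $U=\lambda+N*\sigma$, with $\sigma$ in the span of the $\tau_j-\delta_0$, such that

$$U(0)=1,\qquad\int U\,d\tau_1=\int U\,d\tau_2=0 .\tag{A.9}$$

Let $\tau_j^\delta$ be the uniform probability measure on $\delta T_j$. By symmetry, uniformly in $y$,

$$\delta^{-\alpha}K*(\tau_j^\delta-\delta_0)(y)=N*(\tau_j-\delta_0)(y/\delta)+o(1).$$

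These functions are bounded, and tend to zero for $y\ne0$. Write the new weight of the point bin as a combination of them, plus a function $g$ of the form (2.1) built from the old bins and the point.

As in Lemma 6, the linear system has a nonsingular limit. In that limit $g$ has zero means on the old ordinary bins, and $g(0)=\lambda$ by (A.9). Hence $g=\lambda\ell_0$.

It remains to make $|\lambda|>2$. Let $\tau$ be the uniform probability measure on $Q$. Since $N$ is continuous, the weak-star approximation used in Lemma 7 lets us replace $\tau_1,\tau_2$ by $\tau$ and any symmetric signed measure $\psi$ on $Q$ that is independent of $\tau$ and $\delta_0$. The measure $\sigma$ is then a combination of $\delta_0,\tau,\psi$ of mass zero.

Let $e$ be the combination of $\delta_0$ and $\tau$ with mass one and $I(e,\tau-\delta_0)=0$. The function $N*e$ is not constant on $Q$. If $e$ has an atom, it is not differentiable at $0$. Otherwise it is larger at $0$ than at a corner. So there is a symmetric measure $\omega$ on $Q$ with mass zero and $I(e,\omega)\ne0$.

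Take $\psi=\delta_0-\varepsilon\omega$. Conditions (A.9) become

$$U(0)=1,\qquad\int U\,d\tau=0,\qquad\int U\,d\omega=1/\varepsilon .$$

Thus $\lambda=\lambda_0+\lambda_1/\varepsilon$, where $\lambda_1$ belongs to the data $0,0,1$. For those data $\sigma=b_0(\tau-\delta_0)+b_1\omega$. Here $b_1\ne0$, since otherwise the first two conditions would force $U\equiv0$. Integrating that solution against $e$ gives

$$\lambda_1=-b_1I(e,\omega)\ne0 .$$

Take $\varepsilon$ small. ∎

**Proof of Lemma 9.** We may suppose that $\sigma$ is positive on $I$, since otherwise all signs below are reversed. Let $L$ be a large integer. Place the slots along $I$ at spacing $2L\varepsilon$.

Let $\sigma_k$ be the density of $\sigma$ at the center of the $k$th mouth. Let $\Omega_k$ be the union of that slot with the half disc in $\Omega$ of radius $L\varepsilon$ about the same point. The $\Omega_k$ are disjoint. Constants below are absolute, and $o(1)$ refers to $\varepsilon\to0$ with $L$ fixed.

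*The size of the perturbation.* Let $\Omega'$ be the enlarged polygon. The new Green function is $G+w$, where $w\in H_0^1(\Omega')$ has zero bin means and

$$\int\nabla w\cdot\nabla\phi=\int\phi\,d\sigma$$

for all $\phi$ with the same properties. Only the mouths contribute on the right.

Put $e_k=\|\nabla w\|_{L_2(\Omega_k)}/(\varepsilon\sigma_k)$. Take $\phi=w$, and use the trace inequality in each slot, on whose walls $w$ vanishes. This gives

$$\|\nabla w\|_2^2\le C\varepsilon^2\sum\sigma_k^2e_k .$$

The $\sigma_k$ are comparable. So the average of the $e_k$ is at most $C$, and $w\to0$ in $H^1$. The values of $\mu$ on the old bins therefore converge. Boundary regularity then gives the last assertion of the lemma.

*Reduction to one slot.* Let $q_k$ be the mass of the new $\mu$ in slot $k$. Let $r_k$ be the $\sigma'$-measure of the part of its boundary deeper than $L\varepsilon/8$.

Take a smooth $\zeta$ with $|\zeta|\le1$ and $\zeta=1$ near $I$, such that $\int\zeta\,d\sigma$ is arbitrarily close to $\|\sigma\|$. Since $\int\zeta\Delta w\to0$,

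$$\int\zeta\,d\sigma'=\int\zeta\,d\sigma-\sum q_k+o(1).$$

Reversing the sign of $\zeta$ on the deep boundaries, we get

$$\|\sigma'\|\ge\int\zeta\,d\sigma+\sum_k(-q_k-2r_k)+o(1).\tag{A.10}$$

*The calculation in one slot.* Rescale lengths by $\varepsilon$. Divide $G$, $w$, $q_k$ and $r_k$ by $\varepsilon\sigma_k$, and drop the index $k$. The slot is now $(-\frac12,\frac12)\times(-L,0)$. The new Green function is $u=(x_2)_++w+o(1)$. It satisfies $\Delta u=o(1)$ in the half disc, and $\Delta u=q/L$ in the slot. Below, $\partial_n$ is the inward normal derivative.

Let $-\Delta\tau=1$ in the slot, with zero boundary values. Let $\omega=\partial_n\tau$ on the mouth. By comparison, $\omega$ lies between its values for $L=1$ and $L=\infty$.

In the slot $u=v-(q/L)\tau$, where $v$ is harmonic, equals $w$ on the mouth, and vanishes on the walls. The mean of $u$ over the slot is zero, so Green's identity gives

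$$\frac qL\int\tau=\int v=\int_{\rm mouth}u\,\omega=:m .$$

By separation of variables, $\int\tau=L/12+O(1)$. Over the deep boundary, the integral of $\partial_n\tau$ is $7L/8+O(1)$, and that of $\partial_nv$ is $O(e/L)$. Hence

$$-q-2r=(9+O(1/L))\,m+O(e/L).\tag{A.11}$$

To estimate $m$, let $\Phi$ be the Dirichlet Green potential of $\omega$ in the rescaled $\Omega_k$. By domain monotonicity, $\Phi\le C$ and $\int_{\rm mouth}\Phi\ge c_0>0$. In the slot $\Phi$ decays exponentially, so $\int_{\rm slot}\Phi\le C$. In the half disc $\Phi\le Cx_2/|x|^2$ for $|x|\ge1$. Hence $0\le\partial_n\Phi\le C/L^2$ on the semicircular arc.

Green's identity, applied to $u$ and to $(x_2)_+$, gives

$$m=\int_{\rm arc}u\,\partial_n\Phi-\frac qL\int_{\rm slot}\Phi+o(1),\qquad\int_{\rm arc}x_2\,\partial_n\Phi=\int_{\rm mouth}\Phi .$$

Since $w$ vanishes on the diameter outside the mouth, $\int_{\rm arc}|w|\le CLe$. Therefore

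$$(1+O(1/L))\,m\ge c_0-Ce/L-o(1).$$

With (A.11) this yields $-q-2r\ge c_0-Ce/L-o(1)$ for large $L$.

The average of the $e_k$ is bounded. So we can fix $L$ such that, in the original units, the sum in (A.10) is at least $\frac12c_0\,\varepsilon\sum\sigma_k-o(1)$. Finally $\varepsilon\sum\sigma_k\to\sigma(I)/(2L)$, and the lemma holds with $\eta=c_0/(4L)$. ∎
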